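# The Price of Popularity: Majority Support at Most Doubles the Cost of Group Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group-fair model is *γ-popular* if a fraction γ of the population is at least as likely to be selected under it as under the conventional model it replaces. Fair models are often unpopular, and the cost of making them popular has so far been measured only in experiments. We determine this cost. For parity constraints on any collection of overlapping groups, γ-popularity multiplies the cross-entropy cost of fairness by at most $1/(1-\gamma)$, and no smaller factor is possible. When resources are scarce, the same exact price holds for $\gamma\le 3/5$, and there is a sharp threshold at $3/4$. Some fair allocation is always acceptable to three quarters of the population, the price diverges logarithmically as this level is approached, and higher levels can be unattainable. We also find the exact worst-case frontier between popularity and accuracy under scarcity. The guarantees are attained by simple postprocessing rules. They hold up to a number of individuals that depends on the constraints but not on the size of the population.

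## 1 Introduction

An institution that adopts a group-fair model is usually replacing a model that is already in use. The people affected can compare the two, and those whose chances fall have a reason to resist. Estornell et al. (2023) formalized this concern by calling a fair model *γ-popular* when a fraction γ of the population is not made worse off. They found that standard randomized fair classifiers often lack majority support, and gave postprocessing algorithms that impose popularity when there are two groups. Their experiments showed accuracy falling, and false positives rising, as γ grows.

Two basic questions remained. The first is how much popularity can cost. A small correction for fairness may lower nearly everyone's chances slightly, so winning a majority could conceivably be far more expensive than fairness itself. The second is whether popularity can be achieved at all under scarcity. A classifier can please everyone by selecting everyone, but a college with a fixed number of seats cannot.

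Two examples show what is at stake. Suppose that 80 applicants from group $G_1$ are each admitted with probability 0.55, and 20 from $G_0$ with probability 0.3. The model closest in cross-entropy that satisfies demographic parity gives everyone 0.5, and only 20 applicants support it. Now leave half of $G_1$ at 0.55, lower the other half to 0.45, and keep $G_0$ at 0.5. The admission rates are the same, 60 applicants are in support, and the divergence from the original model rises only from 0.0205 to 0.0245. Next suppose that there are 20 seats, that 50 members of $G_1$ have probability 0.4, and that 50 members of $G_0$ have probability 0. Parity leaves ten seats for $G_1$, so at most 25 of its members can keep their chances. No fair allocation has more than 75 supporters.

We show that the low cost in the first example is a general phenomenon, and that the second example is the worst possible. Our measure is the *price of popularity*: the worst-case ratio between the cost of the best fair and popular model and the cost of the best fair model. This ratio has a bound that is independent of the groups, the base rate and the size of the initial disparity. There are four contributions.

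1. In classification, the price of γ-popularity is exactly $1/(1-\gamma)$ for every $\gamma\in(0,1)$. The upper bound is attained by LAS (Lift and Spare), which postprocesses any fair model. LAS also has an excess risk guarantee that assumes nothing about the quality of the conventional model.
2. In resource allocation, the largest popularity that can always be achieved is exactly $3/4$. The price is exactly $1/(1-\gamma)$ for $\gamma\le3/5$, and is $\Theta(\log\frac1{3-4\gamma})$ near the threshold. The upper bounds are attained by PS (Proportional Sparing). Applied to an optimal fair model, PS can leave every group's confusion matrix unchanged.
3. For parity of selection rates, majority support is available at a constant price without reversing the ranking of any two people who belong to the same groups.
4. For every attainable γ, we determine how much of a fair allocation's advantage in accuracy over a uniform lottery can always be retained. For majority support the answer is one half.

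**Related Work:** The closest work is that of Estornell et al. (2023). Their algorithms optimize over popular fair models for two groups, and in the allocation setting return one if it exists. They do not bound the cost of the solution or say when such an allocation exists, and we know of no later work that does. Like their Direct Outcome Shift, our methods adjust individual selection probabilities on a given population. Other comparisons between models include preference guarantees for groups (Ustun, Liu, and Parkes 2019) and constraints on prediction churn (Cotter et al. 2019).

The cost of fairness alone has been studied in classification (Menon and Williamson 2018; Xian, Yin, and Zhao 2023), regression (Chzhen et al. 2020) and allocation (Bertsimas, Farias, and Trichakis 2011; Bachmat and Livni Navon 2026). Our baseline in classification is the problem solved by Wei, Natesan Ramamurthy, and Calmon (2021): minimize cross-entropy to a given score under linear fairness constraints.

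Several of our ingredients have precedents. Mixing with constant predictions is a standard device in fair postprocessing (Hardt, Price, and Srebro 2016; Pleiss et al. 2017). Myerson (1993) showed how unequal treatment of identical voters wins elections. For unbounded scores under squared loss, a constant shift and Cantelli's inequality already suggest the factor $1/(1-\gamma)$, although that argument does not cover cross-entropy or budgets. Lemma 3.5 is a version of the optimality condition for log-optimal portfolios (Bell and Cover 1980). Our rounding step is the usual linear-algebraic one (Beck and Fiala 1981; see also Udell and Boyd 2016).

## 2 Preliminaries

There are $n$ individuals. A randomized *model* is a vector $f\in[0,1]^n$, where $f_i$ is the probability that individual $i$ receives the preferred outcome. We write $c$ for the conventional model $f_C$, which is arbitrary, and $p\in(0,1)$ for its mean. A fair model is denoted by $f_F$, and a postprocessed model by $f_P$.

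In the *classification* setting every model is allowed. In the *allocation* setting only models with mean $p$ are allowed, so that the same resources are distributed. When $pn$ is an integer, each such model is the vector of marginals of a lottery over sets of exactly $pn$ recipients.

**Definition 2.1. (Additive fairness constraints):** *Let $A\in\mathbb R^{k\times n}$. The $k$ entries of $Af$ are the* statistics *of $f$, and one of them is $\sum_i f_i$. A model is* fair *if $Af\in B$, where $B$ is a closed convex set that contains the statistics of every constant model.*

This covers any bounds on differences or ratios that are satisfied when selection rates, true positive rates (TPR) or false positive rates (FPR) are equal. The groups may be many and may overlap. We may also include statistics that are tracked but not constrained, such as accuracy. Calibration and parity of overall error rates are not covered.

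**Definition 2.2. (Popularity):** *A model $f$* harms *individual $i$ if $f_i<c_i$. It is* γ-popular *if it harms at most $(1-\gamma)n$ individuals, and* almost γ-popular *if it harms at most $(1-\gamma)n+k+2$.*

The first notion is that of Estornell et al. (2023). The allowance in the second accounts for the indivisibility of people. For two groups with their full confusion matrices tracked, it is seven individuals. Throughout, $\gamma\in(0,1)$ and
$$\delta:=1-\gamma .$$

The *cost* of a model is its Kullback–Leibler divergence from the conventional model, $D(f)=\frac1n\sum_i d(c_i,f_i)$, where
$$d(a,t)=\begin{cases}a\ln\frac at+(1-a)\ln\frac{1-a}{1-t}&\text{in classification,}\\[4pt] a\ln\frac at-a+t&\text{in allocation,}\end{cases}$$
with the usual conventions at the endpoints. In both cases $d(a,\cdot)$ is convex, nonnegative and zero at $a$. In classification, if $c$ gives the true label probabilities, then $D(f)$ is exactly the excess log loss of $f$. In allocation the linear terms cancel, and $D(f)/p$ is the relative entropy between the two distributions of the resource. Let $\mathrm{OPT}$ be the least cost of a fair model, and call a fair model *optimal* if it attains this cost. The constant model $p\mathbf 1$ shows that OPT is finite.

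**Definition 2.3. (Price of popularity):** *In either setting, $\Pi(\gamma)$ is the least $\rho$ such that every instance $(n,c,A,B)$ has a fair, almost γ-popular model of cost at most $\rho\cdot\mathrm{OPT}$.*

Our main result is the following.

**Theorem 2.4.**

*(a) In classification, $\Pi(\gamma)=1/(1-\gamma)$ for all $\gamma\in(0,1)$.*

*(b) In allocation, $\Pi(\gamma)=1/(1-\gamma)$ for $\gamma\le3/5$. The price is finite for $\gamma<3/4$, and is $\Theta(\log\frac1{3-4\gamma})$ as $\gamma\uparrow3/4$.*

*(c) Every allocation instance has a fair, almost γ-popular model if and only if $\gamma\le3/4$.*

The positive statements follow from Theorems 3.3 and 3.6, and the negative ones from Theorem 4.1.

## 3 Attaining Popularity through Postprocessing

Both of our methods first mix $f_F$ with a constant model to obtain a fair model $g$. They then *spare* some of the individuals harmed by $g$, restoring their conventional probabilities. The losses of the others are increased so that no statistic changes.

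**Lift and Spare (LAS)** is designed for classification. It moves all probabilities toward 1 by the least amount needed, and spares each remaining harmed individual with probability $\gamma g_i/c_i$.

**Proportional Sparing (PS)** works in both settings, and needs no mixing when $f_F$ is optimal. It leaves each harmed individual harmed with probability $\min\{1,\delta c_i/g_i\}$.

### 3.1 Sparing for General Models

For a model $g$, let $L=\{i:g_i<c_i\}$, and let $x_i=1-g_i/c_i$ be the relative loss of $i\in L$. Given a *harm probability* $\theta_i\in[x_i,1]$, define
$$t_i=c_i-\frac{c_i-g_i}{\theta_i}\in[0,g_i],\qquad\text{so that}\qquad \theta_it_i+(1-\theta_i)c_i=g_i. \tag{1}$$
We will use the functions
$$\varphi(z)=\int_0^1\frac{v\,dv}{1-vz},\qquad \Psi(z)=z^2\varphi(z)=-z-\ln(1-z)\qquad(z<1),$$
with value $\infty$ at $z=1$. The function $\varphi$ is increasing. Its series $\sum_{j\ge0}z^j/(j+2)$ shows that, for $0\le z<1$,
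$$\frac12\le\varphi(z)\le\min\Big\{\frac1{2(1-z)},\ \frac12+\ln\frac1{1-z}\Big\}. \tag{2}$$
The first lemma bounds the cost of concentrating a loss.

**Lemma 3.1.** *In either setting, if $i\in L$ and $g_i>0$, then $\theta_i\,d(c_i,t_i)\le M_i\,d(c_i,g_i)$, where*
$$M_i:=\frac{\varphi(x_i/\theta_i)}{\theta_i\,\varphi(x_i)}\le\frac{1-x_i}{\theta_i-x_i}.$$

*Proof.* We drop the index. Integrating the derivative of $d(c,\cdot)$ gives
$$d(c,c-z)=\frac{z^2}{c}\,\varphi\Big(\frac zc\Big)+z^2\int_0^1\frac{v\,dv}{1-c+vz},$$
where the second term is present only in classification. Replace $z=cx$ by $cx/\theta$ and multiply by $\theta$. The first term is multiplied by $M$, and the second by at most $1/\theta\le M$.

The ratio $(1-vx)/(1-vx/\theta)$ is nondecreasing in $v\in[0,1]$. Hence $\varphi(x/\theta)/\varphi(x)\le(1-x)/(1-x/\theta)$, which is the stated bound on $M$. □

The second lemma turns harm probabilities into a single model, which can be published and voted on.

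**Lemma 3.2.** *Given $g$ and $\theta$, we can sample, with polynomially many arithmetic operations, a model $f_P=\mathrm{Round}(g,\theta)$ that always satisfies:*

1. *$Af_P=Ag$;*
2. *$f_P$ harms at most $\sum_{i\in L}\theta_i+k+2$ individuals;*
3. *$nD(f_P)\le\sum_{i\notin L}d(c_i,g_i)+\sum_{i\in L}\theta_i\,d(c_i,t_i)$.*

*Outside $L$, the model equals $g$. For $i\in L$, its value is $\alpha_it_i+(1-\alpha_i)c_i$, where $\alpha_i\in[0,1]$ and $\mathbb E[\alpha_i]=\theta_i$.*

*Proof.* Start from $\alpha=\theta$, which gives the model $g$ by (1). Consider the following $k+2$ affine functions of $\alpha$: the $k$ statistics, $\sum_L\alpha_i$, and $\sum_L\alpha_i\,d(c_i,t_i)$. Omit the last if it is infinite.

While more than $k+2$ coordinates of $\alpha$ lie in $(0,1)$, some nonzero direction supported on these coordinates preserves all of the functions. Move in this direction or its opposite until a coordinate reaches 0 or 1, choosing between the two so that the expected move is zero. This stops within $n$ steps.

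Claim 1 holds throughout. At the end, at most $\sum_L\theta_i$ coordinates equal 1 and at most $k+2$ are fractional, which gives claim 2. Claim 3 follows from convexity of $d(c_i,\cdot)$. □

### 3.2 LAS for Randomized Classification

If the cost were quadratic and probabilities could be negative, taking $\theta_i=\delta$ would multiply each harmed individual's cost by $1/\delta$. In our problem this choice can have infinite cost or be infeasible. LAS instead uses $\theta_i=\delta+\gamma x_i$. This recovers the factor $1/\delta$, but may harm too many people. The main point of the proof is that, whenever it does, lifting all probabilities *lowers* our bound on the cost.

**Algorithm 1: (LAS)**

```
Input:  conventional model c, fair model f_F, statistics A, popularity γ
Result: a fair, almost γ-popular model f_P

g(λ) := f_F + λ(1 − f_F)                    for λ in [0,1]
H(λ) := sum of 1 − γ·g_i(λ)/c_i over all i with g_i(λ) < c_i
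λ*   := the smallest λ with H(λ) ≤ (1 − γ)n
g    := g(λ*)
θ_i  := 1 − γ·g_i/c_i                       for all i with g_i < c_i
return Round(g, θ)
```

The function $H$ is nonincreasing, right-continuous and piecewise linear, with at most $n$ breakpoints and $H(1)=0$. Thus $\lambda^*$ exists and can be found by sorting.

**Theorem 3.3.** *In classification, for every fair model $f_F$, Algorithm 1 returns a fair, almost γ-popular model with*
$$D(f_P)\le\frac{D(f_F)}{1-\gamma}.$$

*Proof.* By Lemma 3.2, $Af_P=(1-\lambda^*)Af_F+\lambda^*A\mathbf 1\in B$, so $f_P$ is fair. It is almost γ-popular because $\sum_L\theta_i=H(\lambda^*)\le\delta n$.

For the cost we may assume $D(f_F)<\infty$. Let $L$ and $x_i$ refer to the model $g(\lambda)$, and define
$$\Phi(\lambda)=\sum_{i\notin L}d\big(c_i,g_i(\lambda)\big)+\frac1\delta\sum_{i\in L}d\big(c_i,g_i(\lambda)\big).$$
Since $\theta_i-x_i=\delta(1-x_i)$, Lemma 3.1 gives $M_i\le1/\delta$. Lemma 3.2 then gives $nD(f_P)\le\Phi(\lambda^*)$. Also $\Phi(0)\le nD(f_F)/\delta$. It therefore suffices to show that $\Phi$ is nonincreasing on $[0,\lambda^*]$.

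An individual's cost is zero at the moment she leaves $L$, so $\Phi$ is continuous, with the value $\infty$ allowed at $\lambda=1$. For $0<\lambda<1$,
$$\frac{\partial}{\partial\lambda}\,d\big(c_i,g_i(\lambda)\big)=\frac{1-c_i/g_i}{1-\lambda}. \tag{3}$$
This includes the case $g_i=1$, where finite cost forces $c_i=1$. Using $c_i/g_i-1\ge x_i$ on $L$, we obtain, away from the breakpoints,
$$(1-\lambda)\,\Phi'(\lambda)\le(n-|L|)-\frac1\delta\sum_{i\in L}x_i .$$
For $\lambda<\lambda^*$ we have $H(\lambda)=\delta|L|+\gamma\sum_Lx_i>\delta n$, that is,
$$\gamma\sum_{i\in L}x_i>\delta\,(n-|L|). \tag{4}$$
Hence $\Phi'(\lambda)<0$. □

Every tracked gap in selection rate, TPR or FPR is multiplied by $1-\lambda^*$, so LAS never increases a disparity. The guarantee also does not depend on counting ties as support. A further lift by $\varepsilon$ costs at most $\ln\frac1{1-\varepsilon}$, and makes every supporter with $c_i<1$ strictly better off.

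When $c$ is not the true label probability, $D$ measures change rather than error. The same algorithm still controls error.

**Theorem 3.4.** *Let $\eta\in[0,1]^n$ be any vector of true label probabilities, unknown to the algorithm, and let $\mathcal E(f)=\frac1n\sum_id(\eta_i,f_i)$ be the excess log loss. If $f_C$ and $f_F$ take values in $(0,1)$, then Algorithm 1 satisfies*
$$\mathbb E\big[\mathcal E(f_P)\big]\le\frac{12}{1-\gamma}\big(\mathcal E(f_C)+\mathcal E(f_F)\big).$$

The proof is in Section A of the Supplement.

### 3.3 PS for Randomized Resource Allocation

Lifting is not available when resources are scarce. We replace it by the observation that an optimal fair model cannot impose large relative losses on many people. Let $u=\mathbf 1$ in classification, and let $u=p\mathbf 1$ in allocation.

**Lemma 3.5.** *Let $D(f_F)<\infty$, and let $g$ minimize $D$ on the segment from $f_F$ to $u$. Then*
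$$\sum_{i:\,c_i>0}\frac{c_i}{g_i}\le n. \tag{5}$$
*In particular, (5) holds for every optimal fair model.*

*Proof.* Write $g=(1-\lambda)f_F+\lambda u$, and read $c_i/g_i$ as 0 when $c_i=0$. If $\lambda=1$, then (5) is immediate. Otherwise the right derivative of $D$ with respect to $\lambda$ is nonnegative. In classification, (3) shows that this is (5). In allocation it says that
$$0\le\sum_i\Big(1-\frac{c_i}{g_i}\Big)(p-g_i)=p\sum_i\Big(1-\frac{c_i}{g_i}\Big),$$
where we used $\sum_ig_i=\sum_ic_i$. If $f_F$ is an optimal fair model, the whole segment is fair, so $g=f_F$ is a minimizer. □

PS takes this $g$, choosing $g=f_F$ when $f_F$ is optimal. It returns $\mathrm{Round}(g,\theta)$ with $\theta_i=\min\{1,\delta c_i/g_i\}$.

**Theorem 3.6.** *In either setting, let $f_F$ be a fair model of finite cost, and let $\gamma\le3/4$. Then PS returns a fair, almost γ-popular model, and*
$$D(f_P)\le\frac{D(f_F)}{1-\gamma}\times\begin{cases}1&\text{if }\gamma\le3/5,\\[2pt] 1+2\ln\frac{4-4\gamma}{3-4\gamma}&\text{if }3/5<\gamma<3/4.\end{cases}$$
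*If $f_F$ is optimal, then $f_P$ has exactly the same statistics as $f_F$.*

*Proof.* We have $\theta_i=\min\{1,\delta/(1-x_i)\}$. This is at least $x_i$ because $x_i(1-x_i)\le1/4\le\delta$. By (5), $\sum_L\theta_i\le\delta n$. Lemma 3.2 now gives all claims except the cost bound. In allocation it also preserves the budget, which is one of the statistics.

Since $D(g)\le D(f_F)$, it remains to bound each $M_i$. We drop the index. If $\theta=1$, then $M=1$. Otherwise $x<\gamma$ and
$$M=\frac1\delta\cdot\frac{(1-x)\,\varphi\big(x(1-x)/\delta\big)}{\varphi(x)} .$$
By (2), for every $\gamma<3/4$,
$$\delta M\le2\varphi\Big(\frac1{4\delta}\Big)\le1+2\ln\frac{4\delta}{4\delta-1},$$
which is the second bound.

Now let $\gamma\le3/5$, and put $z=\frac52x(1-x)$. Then $x(1-x)/\delta\le z$, so it suffices to prove $(1-x)\varphi(z)\le\varphi(x)$ for $0<x\le3/5$. After multiplication by $x^2(1-x)$, this reads
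$$F(x):=(1-x)\Psi(x)-\tfrac4{25}\Psi(z)\ge0 .$$
We have $F(0)=0$. Since $\Psi'(x)=x/(1-x)$,
$$F'(x)=x-\Psi(x)-\frac{x(1-x)(1-2x)}{1-z}=\frac{x^2(1+x)}{2(1-z)}-\Psi(x).$$
On $[0,3/5]$ we have $x\le z<1$, and (2) gives $\Psi(x)\le x^2/(2(1-x))$. Hence $F'\ge0$ there. □

The last claim of the theorem bears on the tradeoffs observed by Estornell et al. (2023). Suppose that the statistics include each group's confusion matrix. Starting from an optimal fair model, any popularity up to $3/4$ can then be reached with no loss of expected accuracy and no additional false positives in any group.

### 3.4 Postprocessing that Preserves Rankings

Sparing can leave a stronger applicant with a lower probability than a weaker one from the same group. For majority support this can be avoided. A *cell* is a maximal set of individuals with identical group memberships. In each cell, fix a ranking by decreasing $c_i$, with ties broken arbitrarily.

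**Theorem 3.7.** *In allocation, suppose that the statistics are the total and the selection rates of any collection of groups, which form $m$ cells. There is a fair model that is nonincreasing along the ranking of every cell, harms at most $n/2+2m$ individuals, and costs at most $48\cdot\mathrm{OPT}$.*

The proof is in Section B of the Supplement. In each cell it takes the required resources using the best of six fixed patterns of caps and cutoffs.

## 4 Limits of Popularity

We now show that the guarantees in Theorem 2.4 cannot be improved. Each instance below has a fixed number of statistics and can be replicated to any size. We may therefore fix any $\delta'>\delta$ and assume that an almost γ-popular model harms at most $\delta'n$ individuals. All population shares are taken to be rational.

**Cost of Popularity:** Suppose that some individuals share the conventional probability $b$, that their total falls by at least $Xn>0$, and that at most $\delta'n$ of them are harmed. Then $X\le\delta'b$. The function $z\mapsto d(b,b-z)$ is convex, increasing and zero at 0. By Jensen's inequality, these individuals therefore contribute at least
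$$\delta'\,d\big(b,\ b-X/\delta'\big) \tag{6}$$
to the cost.

**Theorem 4.1.** *In both settings, $\Pi(\gamma)\ge1/(1-\gamma)$. In allocation,*
$$\Pi(\gamma)\ge2(1-\gamma)\log_2\frac{4-4\gamma}{3-4\gamma}\qquad\text{for }\tfrac12<\gamma<\tfrac34,$$
*and for $\gamma>3/4$ a fair, almost γ-popular model need not exist. All of this holds when the only constraint is that two groups have equal selection rates.*

*Proof.* Fix small $a,\mu>0$, and let $\varepsilon\to0$. The population has three parts:

- Group $G_1$ has share $1-2\mu$, and $c_i=a+\varepsilon$.
- Group $G_0$ has share $\mu$. A fraction $a$ of it has $c_i=1$, and the rest has $c_i=0$.
- The remaining share $\mu$ belongs to neither group, and has $c_i=1/2$.

Near $(a,a)$ we have $d(b,t)=(\kappa/2+o(1))(b-t)^2$, where $\kappa=\frac1{a(1-a)}$ in classification and $\kappa=\frac1a$ in allocation. Lower $G_1$ to $a$, leave $G_0$ alone, and spread the freed resources evenly over the third part. This model is fair in both settings, so
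$$\mathrm{OPT}\le\big(\kappa/2+2/\mu+o(1)\big)\varepsilon^2 .$$

Now take any fair model that harms at most $\delta'n$ individuals, and let $a+\tau$ be the common selection rate of the two groups. If $\tau\ge\varepsilon^{3/2}$, the members of $G_0$ with $c_i=0$ receive at least $\tau\mu n$ in total. Since $d(0,t)\ge t$, the cost is at least $\mu\varepsilon^{3/2}$, which exceeds any fixed multiple of OPT for small $\varepsilon$. Otherwise (6) applies to $G_1$ with $X=(1-2\mu)(\varepsilon-\varepsilon^{3/2})$, and the cost is at least $(1-2\mu)^2(\kappa/2+o(1))\varepsilon^2/\delta'$. Therefore
$$\Pi(\gamma)\ge\frac{(1-2\mu)^2}{\delta'}\cdot\frac{\kappa}{\kappa+4/\mu}.$$
Letting $a\to0$, then $\mu\to0$ and $\delta'\to\delta$, proves the first claim.

For the other claims, take two groups of size $n/2$, with $c_i=2p\le 1$ on $G_1$ and $c_i=0$ on $G_0$. A fair allocation moves $pn/2$ from $G_1$ to $G_0$. This requires $p/2\le2p\delta'$, which fails if $\delta'<1/4$. If $\delta'>1/4$, then $G_0$ contributes $p/2$ to the cost, and by (6) the total cost is at least
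$$\frac p2+2p\delta'\,\Psi\Big(\frac1{4\delta'}\Big)=2p\delta'\ln\frac{4\delta'}{4\delta'-1}.$$
The uniform lottery is fair and costs $p\ln2$. Dividing and letting $\delta'\to\delta$ completes the proof. □

**Accuracy of Popular Allocations:** A principal may choose $f_F$ for its accuracy rather than for its closeness to $f_C$. Given labels $y\in\{0,1\}^n$, suppose that the statistics determine the expected accuracy $\mathrm{acc}(f)=\frac1n\sum_i\big(y_if_i+(1-y_i)(1-f_i)\big)$. Let $\mathrm{gain}(f)=\mathrm{acc}(f)-\mathrm{acc}(p\mathbf 1)$ be the advantage of $f$ over the uniform lottery. For this measure the whole worst-case frontier has a closed form.

**Theorem 4.2.** *In allocation, let $\gamma\le3/4$, and define*
$$R(\gamma)=\begin{cases}1-\gamma&\text{if }\gamma\le1/2,\\[2pt] \frac{3-4\gamma}{4-4\gamma}&\text{if }1/2\le\gamma\le3/4.\end{cases}$$
*For every fair $f_F$ there is a fair, almost γ-popular $f_P$ with $\mathrm{gain}(f_P)=R(\gamma)\,\mathrm{gain}(f_F)$. No larger factor can be guaranteed, even for FPR parity between two groups.*

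*Proof.* Put $w=\min\{1,2\delta\}$ and $\lambda=(w-\delta)/w^2=1-R(\gamma)$. Let $g=(1-\lambda)f_F+\lambda p\mathbf 1$, and return $\mathrm{Round}(g,\theta)$ with $\theta_i=x_i$. The result is fair and has the stated gain. Write $v_i=c_i/p$. For $i\in L$,
$$x_i\le1-\lambda/v_i\le1-2\lambda w+\lambda w^2v_i .$$
The right side is nonnegative for every individual, since $1-2\lambda w=(2\delta-w)/w\ge0$. Its average over the population is $1-2\lambda w+\lambda w^2=\delta$. Hence $\sum_L\theta_i\le\delta n$, as required.

For tightness, let $G_1$ have share $w'\in(\delta,1)$ and $c_i=p/w'$, and let $G_0$ be the rest of the population, with $c_i=0$. Exactly $pn$ labels are positive, all of them in $G_1$. The allocation $f_F=y$ is fair and perfectly accurate. A fair allocation with common FPR $\nu$ has accuracy $1-2(1-p)\nu$, so it retains a fraction $1-\nu/p$ of the gain.

If at most $\delta'n$ individuals are harmed, at least $(w'-p-\delta')n$ negatives in $G_1$ receive $p/w'$ or more. Thus $\nu/p\ge(w'-p-\delta')/w'^2$. This bound tends to $\lambda$ as $p\to0$, $\delta'\to\delta$ and $w'\to w$. □

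## 5 Conclusion

For parity constraints, support from half of the population never costs more than twice what fairness already costs, whatever the groups and even under a fixed budget. In classification, every higher level of support has the exact price $1/(1-\gamma)$. Under scarcity, three quarters is the most that can be promised.

These results also show a weakness of popularity as a criterion. Sparing reduces the number of people harmed by deepening their losses, and it may treat identical individuals differently. Theorem 3.7 removes rank reversals but still has to break ties. A principal should therefore examine the size of the losses as well as their number.

We have not determined the exact price in allocation for $3/5<\gamma<3/4$, where our bounds differ by a constant factor. The constants 12 and 48 are not optimized, and the largest popularity compatible with preserving rankings remains open.

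# Supplement

## A LAS for Arbitrary Label Distributions

*Proof of Theorem 3.4.* Write $f=f_F$ and $e_i=d(\eta_i,c_i)+d(\eta_i,f_i)$. Since every $c_i<1$, we have $\lambda^*<1$. Put $\sigma=-\ln(1-\lambda^*)$. Let $N=\{i:g_i\le c_i\}\supseteq L$, with $x_i=1-g_i/c_i$ on $N$. We bound the effects of lifting and sparing separately.

**Lifting.** For $i\in N$, the value $g_i$ lies between $f_i$ and $c_i$, so $d(\eta_i,g_i)\le e_i$ by convexity. For $i\notin N$, we have $g_i\ge f_i$ and $1-g_i=e^{-\sigma}(1-f_i)$, so $d(\eta_i,g_i)\le e_i+\sigma$.

If $\lambda^*>0$, then $N$ is the harmed set for $\lambda$ just below $\lambda^*$. Passing to the limit in (4) gives
$$\sigma\,(n-|N|)\le\frac\gamma\delta\sum_{i\in N}\sigma x_i, \tag{7}$$
and this is trivial if $\lambda^*=0$.

We claim that $\sigma x_i\le2e_i$ on $N$. Drop the index, and let $a(v)=\arcsin\sqrt v$. For $v\le v'\le c$,
$$\frac1{c(1-v)}\le\frac1{\sqrt{v(1-v)v'(1-v')}}=4a'(v)a'(v').$$
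Consequently
$$\sigma x=\int_f^g\!\!\int_g^c\frac{dv'\,dv}{c(1-v)}\le4\big(a(g)-a(f)\big)\big(a(c)-a(g)\big)\le\big(a(c)-a(f)\big)^2 .$$
By Jensen's inequality,
$$d(\eta,v)\ge-2\ln\Big(\sqrt{\eta v}+\sqrt{(1-\eta)(1-v)}\Big)=-2\ln\cos\big(a(\eta)-a(v)\big)\ge\big(a(\eta)-a(v)\big)^2.$$
Applying this to $v=c$ and $v=f$ gives $(a(c)-a(f))^2\le2e$, which proves the claim. Together with (7),
$$\sum_id(\eta_i,g_i)\le\Big(1+\frac{2\gamma}\delta\Big)\sum_ie_i. \tag{8}$$

**Sparing.** Fix $i\in L$ and drop the index. By Lemma 3.2 and convexity, rounding increases this individual's expected loss by at most
$$\theta\,d(\eta,t)+(1-\theta)\,d(\eta,c)-d(\eta,g)=\eta J_1+(1-\eta)J_0,$$
where
$$J_1=\theta\ln\frac gt+(1-\theta)\ln\frac gc,\qquad J_0=\theta\ln\frac{1-g}{1-t}+(1-\theta)\ln\frac{1-g}{1-c}.$$
Put $s=g/c<1$ and $r=(1-g)/(1-c)>1$. Let $\psi(z)=\Psi(1-z)=z-1-\ln z$, and define
$$\ell(b)=\min_{z>0}\big[\psi(z)+\psi(bz)\big]=\ln\frac{(1+b)^2}{4b}\ge\Big(\frac{b-1}{b+1}\Big)^2 .$$
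Since $d(\eta,v)=\eta\,\psi(v/\eta)+(1-\eta)\,\psi\big(\frac{1-v}{1-\eta}\big)$, we have
$$d(\eta,c)+d(\eta,g)\ge\eta\,\ell(s)+(1-\eta)\,\ell(r). \tag{9}$$
The cases $\eta\in\{0,1\}$ follow by continuity.

In LAS, $g/t=\theta/\delta$ and $g/c=(1-\theta)/\gamma$. Bounding relative entropy by the $\chi^2$ divergence gives
$$J_1=d(\theta,\delta)\le\frac{(\theta-\delta)^2}{\delta\gamma}=\frac\gamma\delta(1-s)^2\le\frac{4\gamma}\delta\,\ell(s).$$

We next show that $J_0\le\frac{5\gamma}\delta\ell(r)$.

- If $r\le4$, write $J_0=\theta\,\psi\big(1+\frac{r-1}\theta\big)-\psi(r)$. The function $\psi(1+z)/z^2=\varphi(-z)$ is decreasing and $\theta\ge\delta$, so $J_0\le(\frac1\theta-1)\psi(r)\le\frac\gamma\delta\psi(r)$. The inequality $\ln r\ge2\frac{r-1}{r+1}$ gives $\psi(r)\le\frac{(r-1)^2}{r+1}\le5\ell(r)$.
- If $r\ge4$, then $t\le g$ gives $J_0\le\gamma\ln r$. The function $\ell(r)=2\ln\cosh(\frac12\ln r)$ is convex in $\ln r$ and vanishes at $r=1$. Hence $\ell(r)/\ln r\ge\ell(4)/\ln4>1/5$.

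By (9), sparing adds at most $\frac{5\gamma}\delta\big(d(\eta,c)+d(\eta,g)\big)\le\frac{10\gamma}\delta e$ for this individual. Adding (8), the expected total is at most $(1+12\gamma/\delta)\sum_ie_i\le\frac{12}\delta\sum_ie_i$. □

## B Postprocessing that Preserves Rankings

Let $C:[0,1]\to[0,\infty)$ be nonincreasing, with $\int C=1$. A *θ-trim* of $C$ is a nonincreasing function $T$, with $0\le T\le C$, that equals $C$ outside a set of measure at most $\theta$. This set must be an interval or the complement of an interval. The *yield* of $T$ is $\int(C-T)$.

**Lemma B.1.** *Let $1/2<s<1$, $x=1-s$ and $\theta=1/(2s)$. Then $C$ has a θ-trim with yield at least $\max\{\frac16,\ x+\frac29x^2\}$.*

*Proof.* Since $\theta>1/2$, the following are θ-trims:

1. Lower $C$ to $C(1/2)$ on $[0,1/2]$.
2. Lower $C$ to 0 on $(1/2,1]$.
3. Lower $C$ to $C(3/4)$ on $[1/4,3/4]$.

Call their yields $r_1,r_2,r_3$. Then $r_1+r_2+C(1/2)/2=1$. Also $C(1/2)-C(3/4)\le4r_3$ and $C(3/4)\le4r_2$. Hence $1\le r_1+3r_2+2r_3$, and one of the yields is at least $1/6$.

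For the second bound, put $q=1-\theta<1/2$ and $\omega=\sqrt{2q}$. For $a\in[0,1-q]$, let $T_a$ equal $C(a)$ on $[0,a)$, equal $C$ on $[a,a+q]$, and vanish afterwards. This is a θ-trim. Its integral $I(a)$ is at most $(a+q)C(a)$, and $I(0)=\int_0^qC$.

Let $v=\omega-q$, so that $q\le v\le1-q$ and $v-q=\omega(1-\omega)$. By monotonicity,
$$1\ge I(0)+(v-q)\,C(v)+(1-q-v)\,C(1-q)\ge I(0)+(1-\omega)\,I(v)+(1-\omega)\,I(1-q).$$
One of these three integrals is therefore at most $1/(3-2\omega)$.

With $z=x/s\in(0,1)$, we have $\omega=\sqrt{1-z}\le1-z/2-z^2/8$. Thus $3-2\omega\ge(1+z/2)^2=(1+s)^2/(4s^2)$. The corresponding yield is at least
$$1-\frac{4s^2}{(1+s)^2}=x+\frac{s\,x^2}{(1+s)^2}\ge x+\frac29x^2 .$$
The best of the six trims satisfies both bounds. □

*Proof of Theorem 3.7.* Let $f$ be an optimal fair model. Fairness and the budget depend only on the cell totals, so within each cell $f$ minimizes $-\sum_ic_i\ln f_i$ given its total. By the optimality conditions for this problem, we may take $f$ to have the following form.

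- If the cell total does not fall, then $f_i=\min\{1,sc_i\}$ for some $s\ge1$ on members with $c_i>0$. If all of them reach 1, any surplus is divided equally among the other members. Such a cell respects its ranking and has no harmed members, and we leave it unchanged.
- If the total of cell $j$ falls, then $f_i=s_jc_i$ throughout the cell, with $0<s_j<1$.

In cells of the second kind, members with $c_i=0$ keep the value 0 and are unharmed. Let $n_j$ count the other members. Lemma 3.5 gives
$$\sum_j n_j/s_j\le n. \tag{10}$$
It suffices to treat each such cell so that its total and ranking are preserved, at most $n_j/(2s_j)+2$ members are harmed, and its cost grows by a factor of at most 48. Summing with (10) then proves the theorem. If $s_j\le1/2$, leaving the cell unchanged meets these requirements.

Suppose that $s=s_j>1/2$, and let $x=1-s$. Assign the $n_j$ members consecutive intervals of length $1/n_j$ in $[0,1]$, in rank order. Let $C$ be the step function of their conventional probabilities. The allocation cost is homogeneous, so we may normalize $\int C=1$. The cost of $f$ on the cell is then $\int d(C,sC)=\Psi(x)$.

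Take the trim $T$ from Lemma B.1, with yield $r$, and put $b=x/r$. If $x\le1/7$, then $b\le6/7$. Otherwise $b\le1/(1+2x/9)\le63/65$. In both cases (2) gives $\varphi(b)\le\frac12+\ln\frac{65}2<4$.

The function $P=(1-b)C+bT$ is nonincreasing, lies between 0 and $C$, and has integral $s$. Since $\Psi$ is convex and $\Psi(0)=0$,
$$\int d(C,P)=\int C\,\Psi\Big(b\,\frac{C-T}{C}\Big)\le r\,\Psi(b)=\frac{x^2\varphi(b)}r\le24x^2\le48\,\Psi(x).$$

Undo the normalization, and give each member the average of $P$ over her interval. This preserves the total and the ranking, and by convexity it does not increase the cost. The set on which $P$ may differ from $C$ has measure at most $1/(2s)$ and at most two boundary points in $(0,1)$. At most $n_j/(2s)+2$ members are therefore harmed. □
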